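# Convergence and Worst-Case Complexity of the Ideal Point Trust Region Method without Balance and Sufficient Decrease Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region algorithm TRAHM of Thomann and Eichfelder treats multiobjective problems with one expensive black-box objective by stepping towards a local ideal point. Its convergence theorem assumes that the search directions stay balanced and that every step gives a sufficient decrease. We analyze the same algorithm without these assumptions, using bounded radii and shrinking interpolation sets. For arbitrary twice continuously differentiable objectives, every accumulation point is Pareto critical.

Suppose in addition that the gradients are Lipschitz continuous and that the maximum of the objectives is bounded below. Then the criticality measure tends to zero, provided that there are two objectives or that at most one objective is unbounded below. Under this proviso the worst-case number of iterations to reach accuracy $\varepsilon$ is $\Theta(\varepsilon^{-4})$. Without it the number is $\exp(\Theta(\varepsilon^{-4}))$. Examples show that convergence of the measure can fail if the proviso or the bound on the radii is dropped. If all objectives are bounded below, changing only the acceptance test gives $O(\varepsilon^{-2})$.

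**Key Words:** multiobjective optimization, trust region method, ideal point, heterogeneous optimization, worst-case complexity

**Mathematics subject classifications (MSC 2020):** 90C29, 90C56, 90C30, 90C60

## 1 Introduction

In many design problems one criterion comes from a costly simulation, while the others are given by formulas. For such heterogeneous problems Thomann and Eichfelder [14] introduced the trust region algorithm TRAHM. It minimizes a model of each objective over the trust region and collects the minimal values in an ideal point. It then moves towards this point in the image space by the scalarization of Pascoletti and Serafini [12]. As in [15], a step is judged by the decrease of the largest objective.

The main result [14, Theorem 4.1] states that the criticality measure $\omega(x^k)$ tends to zero, so that accumulation points are Pareto critical. It requires the maximum of the objectives to be bounded below. It also uses Assumptions 4.1–4.6 of [14], which we call (T1)–(T6).

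- (T1) The Hessians of the objectives are bounded.
- (T2) The Hessians of the models are bounded.
- (T3) The model error is $O(\delta_k^2)$ on the trust region of radius $\delta_k$.
- (T4) The criticality measure $\omega_k$ of the models satisfies $|\omega_k-\omega(x^k)|\le\kappa_\omega\omega_k$.
- (T5) The direction $r^k$ in the image space is balanced: $\min_i r_i^k\ge\kappa_r\max_i r_i^k$ whenever $\omega_k>0$.
- (T6) Every trial point gives a Cauchy-type decrease of the maximum of the models.

The last three conditions concern the run and cannot be read off the problem. Condition (T5) is particularly restrictive. For instance, it fails when noncritical iterates with accurate models approach a nondegenerate minimizer of a cheap objective at which another gradient is nonzero.

The closest later work is that of Berkemeier and Peitz [1]. They allow fully linear models and convex constraints, and they control the model accuracy by a criticality step. Their decrease estimate for the ideal point step still rests on a condition of type (T5).

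Complexity bounds are known for other kinds of steps. They have order $\varepsilon^{-2}$ for steepest descent and for trust region methods with Cauchy-type decrease [7, 9], and order $\varepsilon^{-3/2}$ for cubic regularization with Lipschitz Hessians [8]. Bounds for derivative-free searches are given in [5, 10]. We are not aware of a convergence theorem or complexity bound for ideal point steps that avoids both (T5) and (T6).

This paper supplies such results. We use two choices that TRAHM leaves open: the radii are kept bounded, and the interpolation sets shrink. None of (T2)–(T6) then has to be assumed, and the statement on accumulation points does not need (T1) either. For $q$ objectives with Lipschitz gradients whose maximum is bounded below, we obtain the following.

| Problem class | $\omega(x^k)\to0$ | Worst-case iterations until $\omega\le\varepsilon$ |
|---|---|---|
| $q=2$, or at most one objective unbounded below | always | $\Theta(\varepsilon^{-4})$ |
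| $q\ge3$ in general | can fail, but $\liminf\omega(x^k)=0$ | $\exp(\Theta(\varepsilon^{-4}))$ |

The main tool is a decrease estimate in which the longest gradient does not appear. The bound on the radii is not imposed in [14], but it cannot be omitted once (T5) and (T6) are removed. With the radius doubling of [14, Section 5.2], TRAHM fails even on a convex problem in one variable. The sharp orders also show that TRAHM is slower in the worst case than the methods in [7, 9]. For objectives that are bounded below, a different acceptance test closes this gap.

Section 2 fixes the notation, and Section 3 describes the algorithm and estimates its steps. Section 4 contains the main theorems. Modifications are treated in Section 5 and worst-case examples in Section 6. Section 7 concludes.

## 2 Problem statement and basic definitions

We consider
$$\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_q(x))^\top \tag{MOP}$$
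with $q\ge2$ twice continuously differentiable objectives. Only values of the expensive function $f_1$ are available. The norm is Euclidean, and $\phi=\max_i f_i$. Following [6], we set
$$\omega(x)=\max_{\|d\|\le1}\ \min_{i}\,\bigl(-\nabla f_i(x)^\top d\bigr)\ge0$$
and call $x$ *Pareto critical* if $\omega(x)=0$.

**Definition 2.1** Let $a(x)$ be the smallest and $A(x)$ the second largest of the numbers $\|\nabla f_i(x)\|$, counted with multiplicity. The *imbalance* at $x$ is
$$\Gamma(x)=\frac{1+A(x)}{1+a(x)}\ge1 .$$

If each gradient is perturbed by a vector of norm at most $e$, then each of $\omega$, $a$ and $A$ changes by at most $e$. In particular, $\omega$ and $\Gamma$ are continuous.

**Lemma 2.1** *Let all gradients be $L$-Lipschitz on $\mathbb R^n$.*

*(i) The function $\omega$ is $L$-Lipschitz, and $\Gamma(y)\le(1+L\|x-y\|)^2\,\Gamma(x)$ for all $x,y$.*

*(ii) If $q=2$, then $\Gamma\equiv1$. If at most one objective is unbounded below, then $A$ and $\Gamma$ are bounded on every sublevel set of $\phi$.*

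*Proof.* Part (i) follows from the perturbation bound above. For $q=2$ we have $a=A$. If $f_i$ is bounded below, evaluating it at $x-\nabla f_i(x)/L$ gives
$$\|\nabla f_i(x)\|^2\le2L(f_i(x)-\inf f_i)\le 2L(\phi(x)-\inf f_i).$$
A bound on $q-1$ of the gradient norms is a bound on $A$. □

## 3 Algorithm description

Iteration $k$ uses the trust region $B_k=\{x:\|x-x^k\|\le\delta_k\}$ and continuously differentiable models $m_i^k$ with $m_i^k(x^k)=f_i(x^k)$. We write
$$D_i^k(x)=m_i^k(x^k)-m_i^k(x),\qquad \phi_m^k=\max_i m_i^k .$$
The following is Algorithm 1 of [14], with its variable $t$ replaced by $-\tau$.

**Algorithm 1 (TRAHM)**

*Input:* $x^0$, $\delta_0>0$, $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1$. For $k=0,1,\dots$ build the models and perform the following steps.

*Step 1.* Compute $r_i^k=\max_{x\in B_k}D_i^k(x)$ for all $i$. The ideal point is $f(x^k)-r^k$.

*Step 2.* Compute a solution $(\tau_k,x^{k+})$ of
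$$\max\{\tau:\ D_i^k(x)\ge\tau r_i^k\ \text{ for all } i,\ x\in B_k\}.\tag{PS}$$
If $r^k=0$, take $(\tau_k,x^{k+})=(0,x^k)$.

*Step 3.* Set
$$\rho_k=\frac{\phi(x^k)-\phi(x^{k+})}{\phi_m^k(x^k)-\phi_m^k(x^{k+})},$$
or $\rho_k=0$ if $\tau_k$ or the denominator vanishes. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x^{k+1}=x^{k+}$. Otherwise $x^{k+1}=x^k$.

*Step 4.* Choose $\delta_{k+1}$ in $[\gamma_1\delta_k,\gamma_2\delta_k]$ if $\rho_k<\eta_1$, in $[\gamma_2\delta_k,\delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\delta_k,\infty)$ if $\rho_k\ge\eta_2$.

Since $(0,x^k)$ is feasible for (PS), we have
$$\phi_m^k(x^k)-\phi_m^k(x^{k+})\ge\min_iD_i^k(x^{k+})\ge0. \tag{1}$$
Hence $\phi(x^k)$ is nonincreasing. In Section 4 the radii are chosen so that, for constants $\gamma_3\ge1$ and $\delta_{\max}\ge\delta_0$,
$$\delta_{k+1}\le\min\{\gamma_3\delta_k,\ \delta_{\max}\}. \tag{2}$$
Step 4 always permits such a choice.

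### 3.1 Model functions

Let $g_i^k=\nabla m_i^k(x^k)$. The numbers $\omega_k$, $a_k$ and $A_k$ are defined like $\omega(x^k)$, $a(x^k)$ and $A(x^k)$, with $g_i^k$ in place of $\nabla f_i(x^k)$.

**Definition 3.1** Let $\beta\ge1$. Iteration $k$ is *$\beta$-regular* if

- (R1) all $\nabla f_i$ and $\nabla m_i^k$ are $\beta$-Lipschitz on $B_k$,
- (R2) $\|g_i^k-\nabla f_i(x^k)\|\le\beta\delta_k$ for all $i$,
- (R3) $\omega(x^k)\le\beta\bigl(\omega_k+\frac1{k+1}\bigr)$.

In such an iteration Taylor's theorem gives
$$|f_i(x)-m_i^k(x)|\le2\beta\delta_k^2\qquad(x\in B_k). \tag{3}$$

Under (T1)–(T4), all iterations are $\beta$-regular for a common $\beta$, where (R2) is [14, Lemma 4.2]. Unlike (T4), condition (R3) can be secured in advance by letting the gradient error tend to zero. This device is familiar from scalar optimization [11].

Fix a set $Y$ in the unit ball that contains $0$ and is poised for quadratic interpolation. The *standard models* are the second-order Taylor polynomials of $f_2,\dots,f_q$ at $x^k$, together with the quadratic interpolant of $f_1$ on $x^k+h_kY$, where
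$$0<h_k\le\min\{\delta_k,\ 1/(k+1)\}.$$
These are the model types of [14]. The next lemma is a standard interpolation estimate, compare [4].

**Lemma 3.1** *If the standard models are used and all $\nabla f_i$ are $L$-Lipschitz on $B_k$, then iteration $k$ is $\beta$-regular with $\beta$ depending only on $L$ and $Y$.*

*Proof.* The Taylor models have exact gradients at $x^k$ and Hessians of operator norm at most $L$. Let $T$ be the linear Taylor polynomial of $f_1$ at $x^k$, and let $l_y$ be the Lagrange polynomials of $Y$. Then
$$m_1^k(x)=T(x)+\sum_{y\in Y}(f_1-T)(x^k+h_ky)\;l_y\Bigl(\frac{x-x^k}{h_k}\Bigr).$$
The coefficients are at most $Lh_k^2/2$ in absolute value. Thus $\|\nabla^2m_1^k\|\le C_YL$ and $\|g_1^k-\nabla f_1(x^k)\|\le C_YLh_k$ for a constant $C_Y$. The second bound also gives $\omega(x^k)\le\omega_k+C_YLh_k$. □

### 3.2 Decrease at the trial point

Here we fix an iteration that satisfies (R1) and $w:=\omega_k>0$. We omit the index $k$, except on $x^k$. Note that $w\le a\le A$, and put $\nu_i=\max\{1,\|g_i\|/A\}$.

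A very long gradient makes its component of $r$ large, which could force $\tau$ to be small. The next lemma compensates for one such gradient.

**Lemma 3.2** *There is a vector $d$ with $\|d\|\le1$ and $-g_i^\top d\ge\nu_iw/3$ for all $i$.*

*Proof.* Let $d_0$ attain the maximum defining $w$, let $g_j$ be a longest gradient, and put $\lambda=w/(2A)\le1/2$. The vector
$$d=\frac{d_0-\lambda g_j/\|g_j\|}{1+\lambda}$$
has norm at most $1$. For $i\ne j$ we have $\nu_i=1$ and $-g_i^\top d\ge\frac23(w-\lambda A)=w/3$. Moreover, $-g_j^\top d\ge\frac23\lambda\|g_j\|=\nu_jw/3$. □

**Lemma 3.3** *With $s=\min\{\delta,w/(3\beta)\}$, the trial point satisfies*
$$\min_iD_i(x^+)\ge\frac{w}{12}\cdot\frac{a}{A+\beta\delta}\cdot\frac{s^2}{\delta}, \tag{4}$$
$$\sum_iD_i(x^+)\ge\frac w2\min\Bigl\{\delta,\frac w\beta\Bigr\}. \tag{5}$$

*Proof.* For $d$ from Lemma 3.2, condition (R1) yields
$$D_i(x^k+sd)\ge\frac{s\nu_iw}{3}-\frac{\beta s^2}{2}\ge\frac{s\nu_iw}{6},\qquad r_i\le\delta\|g_i\|+\frac{\beta\delta^2}{2}\le\nu_i\delta(A+\beta\delta).$$
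The factors $\nu_i$ cancel in the quotient, so the optimal value of (PS) satisfies
$$\tau\ge \frac{sw}{6\delta(A+\beta\delta)}.$$
The step $-sg_i/\|g_i\|$ shows that $r_i\ge sa-\beta s^2/2\ge sa/2$. Now (4) follows from $D_i(x^+)\ge\tau r_i$.

Let $x^C=x^k+\min\{\delta,w/\beta\}\,d_0$. Every $D_i(x^C)$ is at least the right-hand side of (5). If $D_i(x^C)>D_i(x^+)$ held for all $i$, then $\tau$ would not be maximal. So $D_i(x^+)\ge D_i(x^C)$ for some $i$. The other terms of the sum are nonnegative. □

## 4 Convergence

We first express (4) in terms of the true objectives. Throughout, $\varepsilon\in(0,1]$. The letters $c$ and $C$ denote positive constants that are independent of $k$ and $\varepsilon$ and may change from line to line.

**Lemma 4.1** *There are $c_1,c_2,c_3\in(0,1]$, depending only on $\beta,\delta_{\max},\eta_1,\eta_2$, such that the following holds in every $\beta$-regular iteration with $\delta_k\le\delta_{\max}$ and $\omega(x^k)\ge\varepsilon$.*

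*(i) If $\delta_k\le c_1\varepsilon^2/\Gamma(x^k)$, then $\rho_k\ge\eta_2$.*

*(ii) If $k\ge2\beta/\varepsilon$ and the iteration is successful, then*
$$\phi(x^k)-\phi(x^{k+1})\ge\frac{c_2\varepsilon^2\min\{\delta_k,\varepsilon^2\}}{\Gamma(x^k)}\ge\frac{c_3\varepsilon^4\delta_k}{\Gamma(x^k)}.$$

*Proof.* Suppose that $\delta_k\le\varepsilon/(2\beta)$ or $k\ge2\beta/\varepsilon$. By (R2) or (R3), respectively, $a_k\ge\omega_k\ge\varepsilon/(2\beta)$.

Put $b=\beta\delta_{\max}$. By (R2) we have $(1+A_k)/(1+a_k)\le(1+b)^2\Gamma(x^k)$, and therefore
$$\frac{a_k}{A_k+\beta\delta_k}\ge\frac{a_k}{1+a_k}\cdot\frac1{(1+b)^3\,\Gamma(x^k)}\ge\frac{c\,\varepsilon}{\Gamma(x^k)}.$$
Furthermore, $s^2/\delta_k=\min\{\delta_k,\omega_k^2/(9\beta^2\delta_k)\}\ge c\min\{\delta_k,\varepsilon^2\}$. Thus (4) gives
$$\min_iD_i^k(x^{k+})\ge\frac{c\,\varepsilon^2\min\{\delta_k,\varepsilon^2\}}{\Gamma(x^k)}. \tag{6}$$
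Part (ii) follows from (1), (6) and $\min\{\delta_k,\varepsilon^2\}\ge\varepsilon^2\delta_k/\max\{1,\delta_{\max}\}$.

For (i), take $c_1\le1/(2\beta)$. Then (6) applies, $\tau_k>0$ and $\delta_k\le\varepsilon^2$. By (1) and (3),
$$|\rho_k-1|\le\frac{2\beta\delta_k\Gamma(x^k)}{c\,\varepsilon^2}\le\frac{2\beta c_1}{c}.$$
This is at most $1-\eta_2$ if $c_1$ is small enough. □

Suppose that (2) holds and that the iterations $l\le k<K$ are $\beta$-regular with $\omega(x^k)\ge\varepsilon$ and $\Gamma(x^k)\le\bar\Gamma$. By Lemma 4.1(i), a radius below $c_1\varepsilon^2/\bar\Gamma$ is not reduced in these iterations. Hence
$$\delta_k\ge\min\{\delta_l,\ \gamma_1c_1\varepsilon^2/\bar\Gamma\}\qquad(l\le k\le K). \tag{7}$$

The next lemma is a local form of the classical trust region argument used in [3, Section 6.4] and [14].

**Lemma 4.2** *Let (2) hold, let the sequence $\phi(x^k)$ be bounded below, and fix $\beta,\varepsilon,\bar\Gamma$ and $R>0$. Then only finitely many indices $l$ have the following property: every iteration $k$ with $\|x^k-x^l\|\le R$ is $\beta$-regular and satisfies $\omega(x^k)\ge\varepsilon$ and $\Gamma(x^k)\le\bar\Gamma$.*

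*Proof.* Let $l\ge2\beta/\varepsilon$ have the property. Suppose that all later iterates stay within distance $R$ of $x^l$. By (7) the radii are bounded away from zero, so infinitely many iterations are successful. By Lemma 4.1(ii), each of them lowers $\phi$ by a fixed amount, which is impossible.

Hence there is a first $K>l$ with $\|x^K-x^l\|>R$. The radii of the successful iterations in $[l,K)$ sum to more than $R$, so
$$\phi(x^l)-\phi(x^K)\ge c_3\varepsilon^4R/\bar\Gamma .$$
Since $\phi(x^k)$ converges, this cannot happen for large $l$. □

The global statements use the following assumption.

**Assumption 4.1** The function $\phi$ is bounded below, all $\nabla f_i$ are $L$-Lipschitz on $\mathbb R^n$, and all iterations are $\beta$-regular for a common $\beta$.

For the standard models, the last requirement follows from the second by Lemma 3.1. In the rest of this section, constants depend only on $\beta$, $L$, the parameters of the algorithm, and upper bounds for $\phi(x^0)-\inf\phi$ and $\max_i\|\nabla f_i(x^0)\|$.

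Assumption 4.1 allows the imbalance to be unbounded. However, it grows at most linearly with the distance travelled, and this suffices for the following bound.

**Lemma 4.3** *Let (2) and Assumption 4.1 hold. If $K>l\ge2\beta/\varepsilon$ and $\omega(x^k)\ge\varepsilon$ for $l\le k<K$, then*
$$\Gamma(x^k)\le C\,l\exp(C\varepsilon^{-4})\qquad\text{for all }k\le K.$$

*Proof.* Let $\sigma_k$ be $l$ plus the sum of $\delta_j$ over the successful iterations $j$ with $l\le j<k$. Then $\|x^k-x^0\|\le\max\{1,\delta_{\max}\}\,\sigma_k$, and hence
$$\Gamma(x^k)\le1+\max_i\|\nabla f_i(x^k)\|\le C\sigma_k .$$
For $l\le k<K$, Lemma 4.1(ii) gives
$$\phi(x^k)-\phi(x^{k+1})\ge c\,\varepsilon^4\,\frac{\sigma_{k+1}-\sigma_k}{\sigma_k}\ge c\,\varepsilon^4\log\frac{\sigma_{k+1}}{\sigma_k},$$
where all terms vanish in unsuccessful iterations. Summation yields $\log(\sigma_K/l)\le C\varepsilon^{-4}$. □

We can now prove the main convergence result.

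**Theorem 4.1** *Let TRAHM be run with radii satisfying (2).*

*(i) If the standard models are used, or if Assumption 4.1 holds, then every accumulation point of $(x^k)$ is Pareto critical.*

*(ii) Under Assumption 4.1, $\liminf_{k\to\infty}\omega(x^k)=0$. Moreover, $\omega(x^k)\to0$ along every subsequence on which $\Gamma(x^k)$ is bounded.*

*(iii) Under Assumption 4.1, if $q=2$ or at most one objective is unbounded below, then*
$$\lim_{k\to\infty}\omega(x^k)=0 .$$

*Proof.* (i) Let $\bar x$ be an accumulation point with $\omega(\bar x)>0$. By monotonicity, $\phi(x^k)\ge\phi(\bar x)$ for all $k$. Choose $R,\varepsilon,\bar\Gamma$ such that $\omega\ge\varepsilon$ and $\Gamma\le\bar\Gamma$ on the ball of radius $2R$ about $\bar x$.

All iterations with $x^k$ in this ball are $\beta$-regular for a common $\beta$. For the standard models this follows from Lemma 3.1, because the Hessians are bounded on the ball of radius $2R+\delta_{\max}$. Each of the infinitely many $l$ with $\|x^l-\bar x\|\le R$ therefore has the property in Lemma 4.2, a contradiction.

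(ii) Suppose that $\omega(x^l)\ge2\varepsilon$ and $\Gamma(x^l)\le\Gamma_0$ for infinitely many $l$. By Lemma 2.1(i), these indices have the property in Lemma 4.2 with $R=\varepsilon/L$ and $\bar\Gamma=4\Gamma_0$. This contradiction proves the statement on subsequences.

If $\omega(x^k)\ge\varepsilon$ held for all large $k$, then Lemma 4.3 would bound $\Gamma$ along the whole sequence. The statement just proved would give $\omega(x^k)\to0$, again a contradiction.

(iii) Combine (ii) with Lemma 2.1(ii). □

Let $K_\varepsilon$ denote the first index $k$ with $\omega(x^k)\le\varepsilon$.

**Theorem 4.2** *Let (2) and Assumption 4.1 hold. Then*
$$K_\varepsilon\le\exp(C\varepsilon^{-4}).$$
*If $\bar\Gamma\ge1$ bounds $\Gamma(x^k)$ for $k<K_\varepsilon$, then $K_\varepsilon\le C\,\bar\Gamma^2\varepsilon^{-4}$. In particular, $K_\varepsilon=O(\varepsilon^{-4})$ if $q=2$ or at most one objective is unbounded below.*

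*Proof.* The index $K=K_\varepsilon$ is finite by Theorem 4.1(ii). Put $l=\lceil2\beta/\varepsilon\rceil$. We may assume $K>l$. Let $S$ and $U$ count the successful and unsuccessful iterations in $[l,K)$.

Applying (7) from index $0$ gives $\delta_k\ge c\,\varepsilon^2/\bar\Gamma$ for $k\le K$. By Lemma 4.1(ii), each of the $S$ iterations lowers $\phi$ by at least $c\,\varepsilon^4/\bar\Gamma^2$. Hence $S\le C\bar\Gamma^2\varepsilon^{-4}$. From
$$c\,\varepsilon^2/\bar\Gamma\le\delta_K\le\delta_{\max}\gamma_3^S\gamma_2^U$$
we obtain $U\le C(S+\log(2\bar\Gamma/\varepsilon))$. Thus $K=l+S+U\le C\bar\Gamma^2\varepsilon^{-4}$.

The general bound follows by taking $\bar\Gamma$ from Lemma 4.3. The last claim follows from Lemma 2.1(ii). □

With the standard models an iteration needs $O(n^2)$ values of $f_1$. So Theorem 4.2 also bounds the number of expensive evaluations.

## 5 Modifications of the algorithm

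In this section the constants may depend on the problem.

### 5.1 Trust region update

If the radii grow slowly, a weaker conclusion survives. The proof adapts an argument of Powell [13] for growing model Hessians.

**Proposition 5.1** *Let Assumption 4.1 hold, and let $q=2$ or at most one objective be unbounded below. Suppose that $\delta_{k+1}\le\gamma_3\delta_k$ and $\delta_k\le\bar\delta_k$, where $\bar\delta_k\ge1$ is nondecreasing and $\sum_k\bar\delta_k^{-2}=\infty$. Then $\liminf_{k\to\infty}\omega(x^k)=0$.*

*Proof.* Suppose that $\omega(x^k)\ge\varepsilon$ for all large $k$. In this proof the constants may depend on $\varepsilon$. The imbalance is bounded, so Lemma 4.1(i), applied with $\delta_{\max}=1$ to the iterations with $\delta_k\le1$, bounds the radii away from zero. If the first $k$ iterations contain $S$ successful ones, then $c\le\delta_k\le\delta_0\gamma_3^S\gamma_2^{k-S}$. Hence, for some integer $N$, the $j$-th successful iteration has index at most $Nj$.

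For large $k$ we have $a_k\ge\omega_k\ge c$. Moreover, either $A_k=a_k$ or $A_k\le C+\beta\delta_k$. In both cases (1) and (4) show that a late successful iteration lowers $\phi$ by at least $c\,\bar\delta_k^{-2}$. By monotonicity, $\sum_j\bar\delta_{Nj}^{-2}=\infty$. This contradicts the lower bound on $\phi$. □

### 5.2 Trial point acceptance test

By (5), the sum of the models always achieves a Cauchy-type decrease, even when their maximum does not. This suggests keeping Steps 1 and 2 and replacing $\rho_k$ by one of
$$\rho_k^{\rm sum}=\frac{\sum_i\bigl(f_i(x^k)-f_i(x^{k+})\bigr)}{\sum_iD_i^k(x^{k+})},\qquad \rho_k^{\rm strict}=\min_i\frac{f_i(x^k)-f_i(x^{k+})}{D_i^k(x^{k+})}.$$
Each is set to zero if a denominator vanishes. The second is the strict test of [1, Remark 1], under which every objective is nonincreasing.

**Theorem 5.1** *Let Assumption 4.1 hold, let every objective be bounded below, and let $\delta_{k+1}\le\gamma_3\delta_k$. The radii need not be bounded. With either test, $\omega(x^k)\to0$. The sum test gives $K_\varepsilon=O(\varepsilon^{-2})$. The strict test gives $K_\varepsilon=O(\varepsilon^{-2})$ for $q=2$ and $K_\varepsilon=O(\varepsilon^{-3})$ for $q\ge3$.*

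*Proof.* Put $F=\sum_if_i$, which is nonincreasing along the iterates. Consider an iteration with $\omega(x^k)\ge\varepsilon$. If it is successful and $k\ge2\beta/\varepsilon$, then (R3) and (5) give, for both tests,
$$F(x^k)-F(x^{k+1})\ge c\,\varepsilon\min\{\delta_k,\varepsilon\}. \tag{8}$$

Let $\mu=2$ for the strict test with $q\ge3$, and $\mu=1$ otherwise. We claim that the denominators of the test are at least $c\,\varepsilon^\mu\delta_k$ if $\delta_k\le\varepsilon^\mu/(6\beta)$. In this case $\omega_k\ge\varepsilon/2$ by (R2).

- For the sum test, the claim follows from (5).
- For the strict test with $q=2$, it follows from (4), because $s=\delta_k$ and $A_k=a_k\ge\beta\delta_k$.
- For the strict test with $q\ge3$, it follows from (6) with $\delta_{\max}=1$. Here $\Gamma(x^k)$ is bounded because $f(x^k)\le f(x^0)$.

By (3), the test value is therefore at least $\eta_2$ once $\delta_k\le c\,\varepsilon^\mu$. As in (7), we get $\delta_k\ge\min\{\delta_l,c\,\varepsilon^\mu\}$ as long as $\omega\ge\varepsilon$ from index $l$ onwards.

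Now let $\omega(x^l)\ge2\varepsilon$ with $l\ge2\beta/\varepsilon$, and put $R=\varepsilon/L$. As in Lemma 4.2, the iterates must leave the ball of radius $R$ about $x^l$. By (8), this lowers $F$ by at least $c\,\varepsilon\min\{R,\varepsilon\}$. Since $F(x^k)$ converges, there are only finitely many such $l$. Thus $\omega(x^k)\to0$.

Finally, (8) bounds the number $S$ of successful iterations before $K_\varepsilon$ by $C\varepsilon^{-1-\mu}$. The inequality $c\,\varepsilon^\mu\le\delta_0\gamma_3^S\gamma_2^U$ gives the same order for the number $U$ of unsuccessful ones. □

### 5.3 Constrained optimization problems

Let $X$ be compact and convex, as in [1], and let $x^0\in X$. Replace $B_k$ by $B_k\cap X$, and add the restriction $x+d\in X$ to the definitions of $\omega$ and $\omega_k$.

**Proposition 5.2** *If (2) holds and all iterations are $\beta$-regular, then this version of Algorithm 1 satisfies $\omega(x^k)\to0$ and $K_\varepsilon=O(\varepsilon^{-4})$ for every $q$.*

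*Proof.* Let $d$ attain $\omega_k>0$, and put $s=\min\{1,\delta_k,\omega_k/\beta\}$. The step $sd$ is feasible and lowers every model by at least $s\omega_k/2$. The gradients are bounded on $X$, so $s\omega_k/2\le r_i^k\le C\delta_k$. Hence $\tau_k\ge cs\omega_k/\delta_k$ and $D_i^k(x^{k+})\ge cs^2\omega_k^2/\delta_k$. This gives (6), and thus Lemmas 4.1 and 4.2, with $\Gamma$ replaced by $1$.

If $d$ is admissible at $x$, then $d'=(x+d-x')/(1+\|x-x'\|)$ is admissible at $x'\in X$, and $\|d'-d\|\le2\|x-x'\|$. So $\omega$ is Lipschitz on $X$. The subsequence argument of Theorem 4.1(ii) and the count in Theorem 4.2 now apply with $\bar\Gamma=1$. □

## 6 Worst-case examples

We return to Algorithm 1 without constraints. In Example 6.1 and Theorem 6.1, the function $f_1$ is a quadratic polynomial and all Hessians are bounded. The models of [14] are then the Taylor models for every poised interpolation set, and (T1)–(T4) hold.

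**Example 6.1** Let $n=1$ and $f_1(x)=x^2$. Let $f_2$ be a smooth, even, convex function with $f_2(x)=|x|-2$ for $|x|\ge1/2$. Start with $x^0=1$ and $\delta_0=8$, and double the radius whenever $\rho_k\ge\eta_2$, as in [14, Section 5.2].

Suppose that $1/2<|x^k|\le1$ and $\delta_k=2^{k+3}$. By symmetry, let $x^k=p>0$. Then $r^k=(p^2,\delta_k)$, and the model constraints in (PS) are
$$x^2\le(1-\tau)p^2,\qquad x\le p-\tau\delta_k .$$
The unique solution satisfies $x^{k+}=-p\sqrt{1-\tau_k}$ and $\tau_k\delta_k=p(1+\sqrt{1-\tau_k})$. Thus $0<\tau_k\le2^{-k-2}$. On $[-1,1]$ both $\phi$ and $\phi_m^k$ equal $f_1$, so $\rho_k=1$ and the radius doubles.

By induction,
$$|x^k|^2=\prod_{j<k}(1-\tau_j)\ge1-\sum_{j<k}\tau_j\ge\tfrac12 .$$
Hence $\omega(x^k)=1$ for all $k$. The sequence has two accumulation points, and neither is Pareto critical. So (T5) and (T6) cannot simply be deleted from [14, Theorem 4.1].

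The remaining examples prescribe Taylor data along the iterates and then interpolate them, a technique of Cartis, Gould and Toint [2].

**Theorem 6.1** *Let $1\le\delta_0\le\delta_1\le\dots$ be given. For each statement below there is a problem with $C^\infty$ objectives, Hessians bounded by an absolute constant, and $\phi$ bounded below, on which TRAHM with Taylor models and these radii behaves as stated.*

*(i) If $\delta_k\to\infty$, then $\limsup\omega(x^k)=1/2$ on a problem with $q=2$. If $\sum_k\delta_k^{-2}<\infty$, one can even have $\omega(x^k)=1/2$ for all $k$.*

*(ii) Whether or not the radii are bounded, $\limsup\omega(x^k)=1/2$ on a problem with $q=3$ in which exactly two objectives are unbounded below.*

*(iii) For each $\varepsilon\in(0,1/4]$, we have $K_\varepsilon\ge(2\varepsilon)^{-4}$ on a problem with $q=2$, and $K_\varepsilon\ge\lfloor\exp((2\varepsilon)^{-4})\rfloor$ on a problem with $q=3$. In both problems $\phi(x^0)-\inf\phi\le2$ and $\|\nabla f_i(x^0)\|\le2$. The radii are prescribed only on the finite initial part of the run that establishes the bound.*

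*Proof.* Fix $\alpha\in(0,1/2]$ and a finite or infinite sequence $e_k\in(0,\alpha]$ with $1/2\le e_{k+1}/e_k\le2$. In the infinite case, assume $\sum e_k=\infty$. We use the problems
$$q=2:\quad f_1=-\alpha\xi-y^2,\qquad f_2=u(\xi)+y^2,$$
$$q=3:\quad f_{1,2}=-\alpha\xi-\alpha^2z\pm zy,\qquad f_3=u(\xi).$$
The iterates will be $(\xi_k,0)$ and $(\xi_k,0,z_k)$, respectively, with $\xi_0=0$ and $z_0=1$. Near $\xi_k$, the function $u$ will equal
$$P_k(\xi)=u_k-e_k(\xi-\xi_k)+(\xi-\xi_k)^2 .$$
Then $\omega(x^k)=e_k$, because $\|\nabla f_q(x^k)\|=e_k$ and all objectives decrease at least at this rate in the direction of $\xi$.

*The trial point.* We have $r_q^k=e_k^2/4$. For $q=3$, symmetry in $y$ gives $r_1^k=r_2^k$. For $\tau\in[0,1]$, let $V(\tau)$ be the maximum of $\min_{i<q}D_i^k$ over the points of $B_k$ with $D_q^k\ge\tau r_q^k$. Then $\tau$ is feasible for (PS) exactly when $V(\tau)\ge\tau r_1^k$. The condition $D_q^k\ge\tau r_q^k$ forces the $\xi$-component $s$ of the step to satisfy
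$$0\le s\le s(\tau):=\tfrac{e_k}{2}\bigl(1+\sqrt{1-\tau}\bigr).$$

For $q=2$ we have $r_1^k\ge\delta_k^2$. An admissible step $(s,y)$ satisfies
$$D_1^k=\alpha s+y^2\le(\alpha+e_k)s-s^2-\tau r_q^k .$$
The right-hand side is strictly increasing on $[0,e_k]$. Hence the unique maximizer is $(s(\tau),0)$, and $V(\tau)=\alpha s(\tau)\le\alpha^2$.

For $q=3$ we have $r_1^k\ge z_k\delta_k$. An admissible step $(s,y,\zeta)$ satisfies
$$\min\{D_1^k,D_2^k\}=\alpha s+\alpha^2\zeta-|(z_k+\zeta)y|\le\alpha s+\alpha^2\sqrt{\delta_k^2-s^2}.$$
The right-hand side is again strictly increasing on $[0,e_k]$. The unique maximizer has $s=s(\tau)$, $y=0$ and $\zeta=\sqrt{\delta_k^2-s(\tau)^2}\ge1/2$. Thus $V(\tau)\le2\alpha^2\delta_k$, and inductively $z_k\ge1+k/2$.

In both cases $V$ is continuous and decreasing, with $0<V<r_1^k$. Therefore $\tau_k$ is the unique solution of $V(\tau)=\tau r_1^k$ in $(0,1)$, and the maximizer above is the only trial point. It has $s(\tau_k)\in[e_k/2,e_k]$ and lowers the last model by
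$$0<\theta_k:=\frac{\tau_ke_k^2}{4}\le\alpha^2e_k^2\lambda_k,\qquad \lambda_k=\begin{cases}\delta_k^{-2},&q=2,\\ 1/(k+2),&q=3.\end{cases} \tag{9}$$
The steps and the numbers $\theta_k$ do not depend on the constants $u_k$. So they can be computed before $u$ is defined.

*Construction of $u$.* Suppose that $\sum\theta_k<\infty$. Put $\xi_{k+1}=\xi_k+s(\tau_k)$ and $u_k=\sum_{j\ge k}\theta_j$, where the sum runs over the steps taken. Fix a smooth $\psi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. On $[\xi_k,\xi_{k+1}]$ define
$$u=P_k+\psi\Bigl(\frac{\xi-\xi_k}{\xi_{k+1}-\xi_k}\Bigr)(P_{k+1}-P_k).$$
This interval has length at least $e_k/2$. On it, both polynomials differ from $u_k$ by at most $4e_k^2$, and their derivatives are at most $4e_k$ in absolute value. Hence $|u''|$ is bounded by an absolute constant, and $-1\le u\le u_0+1$.

To the left of $\xi_0$, blend $P_0$ in the same way into the constant $u_0$ over an interval of length $e_0$. For a finite sequence, do likewise after the last point. For an infinite sequence, $\xi_k\to\infty$. Thus $u$ is smooth on $\mathbb R$.

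At the iterates and trial points, the last objective and its model agree and are nonnegative. The other objectives and models are nonpositive there. Hence $\rho_k=1$, every step is accepted, and Step 4 permits the prescribed radii.

*Choice of $e_k$.* For the statements on the limit superior, $\lambda_k\to0$. By dominated convergence, $\sum_k\lambda_k(1+|k-l|)^{-2}\to0$ as $l\to\infty$. Choose $l_1<l_2<\dots$ so that this sum is at most $2^{-j}$ for $l=l_j$. Set
$$\alpha=\tfrac12,\qquad e_k=\frac{\alpha}{1+\min_j|k-l_j|}.$$
This sequence meets the requirements above. Since $e_k^2\le\sum_j(1+|k-l_j|)^{-2}$, (9) gives $\sum\theta_k<\infty$. Also $\omega(x^{l_j})=1/2$ for all $j$. This proves (ii) and the first part of (i). For the second part of (i), take $e_k=\alpha=1/2$.

For (iii), take $e_k=\alpha=2\varepsilon$ for $0\le k\le N$. Here $N=\lfloor\alpha^{-4}\rfloor$ if $q=2$, and $N=\lfloor\exp(\alpha^{-4})\rfloor-1$ if $q=3$. By (9), $u_0\le\alpha^4N\le1$ in the first case, and $u_0\le\alpha^4\log(N+1)\le1$ in the second. Hence $\phi(x^0)-\inf\phi\le2$, while $K_\varepsilon\ge N+1$. The bound on the initial gradients is immediate. □

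**Remark 6.1** Repeating an objective does not change the run, so the examples extend to larger $q$.

The order $\varepsilon^{-4}$ is also attained with all objectives bounded. In the biobjective problem of (iii), replace $y^2$ by a smooth compactly supported function that equals $y^2$ on $[-1,1]$. Replace $-\alpha\xi$ by the function obtained by blending the polynomials $-\alpha(\xi-\xi_k)$ as above. For standard models with $h_k\le\alpha/12$, the models change only by additive constants. Moreover, $f_1$ and its model remain nonpositive at the iterates and trial points. The run is therefore the same. Thus both orders in Theorem 4.2 are sharp in the classes stated there.

## 7 Conclusions

The ideal point method converges without assumptions on the balance of its directions or the decrease of its steps. With radii satisfying (2) and the standard models, every accumulation point is Pareto critical for arbitrary twice continuously differentiable objectives. Under Assumption 4.1, the full conclusion of [14, Theorem 4.1] holds for two objectives, and for any number of objectives of which at most one is unbounded below. The examples show that these restrictions cannot be dropped and that the complexity orders in Theorem 4.2 are exact.

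For implementations, the analysis supports capping the radius or, when all objectives are bounded below, testing the sum of the objectives. We have not determined whether the bound $O(\varepsilon^{-3})$ for the strict test is sharp, and we have not compared the variants numerically.
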